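# A short proof for the closest target SBM and BRWZ measures with assurance region, and the exact range of their monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hori and Sekitani (2024) introduced closest target versions of the slacks-based measure (SBM) and the BRWZ measure with an assurance region. Their main theorems state closed formulas, indication of efficiency, and monotonicity. We give one short proof that covers both measures and allows zeros in the data. It uses a supporting hyperplane, an inequality in one variable, and a rescaling of one coordinate. One clause of the original theorems, weak monotonicity in all dimensions, is false. With $m$ inputs and $s$ outputs, we show that it holds for the SBM exactly when $m=1$, and for the BRWZ measure exactly when $m\le s$. All other clauses are proved at full strength.

## 1. Introduction

In data envelopment analysis (DEA), which goes back to Charnes et al. (1978), a decision making unit (DMU) is scored by comparison with an efficient target. An assurance region (AR) brings prior knowledge into this comparison by restricting the input and output weights (Thompson et al., 1986). The SBM of Tone (2001) and the BRWZ measure (see Portela et al., 2003) both score a target by its relative slacks.

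Closer target setting chooses the efficient target with the highest score (Aparicio et al., 2007). The resulting problem is nonconvex, and measures of this kind can lose monotonicity (Ando et al., 2012). Briec (1999) reduced the least $\ell_1$ distance to the weakly efficient frontier to searches along single coordinates. Sekitani and Zhao (2023) obtained such a reduction, together with strong monotonicity, for a maximum Russell graph measure. Hori and Sekitani (2026) extended that measure to production trade-offs and zero data.

Hori and Sekitani (2024) treated the SBM and the BRWZ measure with AR, and theirs is the only proof we know for these two models. It identifies the weak and strong frontiers through two pairs of dual linear programs (LPs), imports two results of Briec (1999), and appeals to quasi-convexity on a simplex with $m+s$ vertices. The last step is carried out once for each measure, and the argument is then adapted to zero data.

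Our proof reduces every target to two numbers, its total relative input reduction and its total relative output increase. A supporting hyperplane gives a linear inequality between them, and both formulas follow from the concavity of a function of one variable. Monotonicity follows because multiplying a coordinate by a positive number preserves dominance. The weak frontier, Briec's results, multivariate quasi-convexity, and the separate treatment of zeros are not needed. We also show that the weak monotonicity clause fails in every case that this proof does not cover.

Several ideas come from earlier work. The single-coordinate targets are those of the papers above. Estimating the distance to the complement of a convex set by supporting hyperplanes is classical (see Briec, 1997). Using a lower bound on the score to keep the target's inputs positive is an idea of Sekitani and Zhao (2023) and Hori and Sekitani (2024), and our rescaling streamlines the latter's comparison of two targets along one coordinate. Our counterexamples enlarge a single input, as Theorem 5.2 of Sekitani and Zhao (2023) does to refute strong monotonicity in a related model.

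Section 2 defines the models and lists the original claims. Section 3 gives the formulas and the monotonicity theorem, and Section 4 determines when weak monotonicity fails. Section 5 contains numerical examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminary

The observations are $x_j\in\mathbb R^m_+\setminus\{0\}$ and $y_j\in\mathbb R^s_+\setminus\{0\}$ for $j=1,\dots,n$. Vector inequalities are componentwise, $e_i$ is a unit vector, and $\mathbf 1$ is an all-ones vector. Given AR matrices $P$ and $Q$, the production possibility set is

$$
T:=\Big\{(x,y)\ \Big|\ \sum_j\lambda_jx_j-P\alpha\le x,\ \ \sum_j\lambda_jy_j+Q\beta\ge y\ \text{ for some }\lambda,\alpha,\beta\ge0\Big\}.
$$

As in Hori and Sekitani (2024), points of $T$ may have negative coordinates. A point $z=(x,y)$ *dominates* $z'=(x',y')$ if $x\le x'$, $y\ge y'$, and $z\ne z'$. A point of $T$ is *efficient* if no point of $T$ dominates it. The set $\partial^s(T)$ of efficient points lies in the topological boundary of $T$.

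Throughout, we make the two assumptions of the original paper on row vectors $v$ and $u$.

- **(A1)** Every nonzero $v\ge0$ with $vP\le0$ satisfies $v>0$.
- **(A2)** Every nonzero $u\ge0$ with $uQ\le0$ satisfies $u>0$, and one such vector $\bar u$ exists.

We also assume $\partial^s(T)\neq\emptyset$. This is implicit in the original paper, since otherwise neither measure is defined.

Let $T_+$ be the set of $(x,y)\in T$ with $x$ and $y$ both nonnegative and nonzero, and let $T_{++}:=T\cap\mathbb R^{m+s}_{++}$. For $z=(x,y)\in T_+$, a pair $(\delta^-,\delta^+)\ge0$ is *feasible* if it vanishes at the zero coordinates of $z$ and its *target*

$$
\Big(x-\sum_i\delta_i^-x_ie_i,\ \ y+\sum_r\delta_r^+y_re_r\Big)
$$

is efficient. For such a pair we always write

$$
a:=\sum_{i=1}^m\delta_i^-,\qquad b:=\sum_{r=1}^s\delta_r^+ .
$$

The max SBM-AR and the max BRWZ measure-AR are the following maxima over feasible pairs:

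$$
F_S(z):=\max\Big(1-\frac am\Big)\frac{s}{s+b},\qquad
F_B(z):=\max\Big(1-\frac am\Big)\frac1s\sum_{r=1}^s\frac1{1+\delta_r^+}. \tag{1}
$$

Let $D^-(z)$ be the least $a$ among feasible pairs with $b=0$, and let $D^+(z)$ be the least $b$ among those with $a=0$. These four functions are the original $F_S^\natural$, $F_B^\natural$, $D^{\natural-}$, $D^{\natural+}$. On $T_{++}$ they reduce to the versions for positive data.

The axioms for a measure $F$, on either domain, are as follows.

- **Indication (I):** $F(z)=1$ exactly when $z$ is efficient.
- **Strong monotonicity (SM):** $F(z)>F(z')$ whenever $z$ dominates $z'$.
- **Weak monotonicity (WM):** $F(z)\ge F(z')$ whenever $z$ dominates $z'$.

Hori and Sekitani (2024) make the following claims, on $T_{++}$ in their Theorems 5 and 6, and on $T_+$ in their Lemma 9 and Theorem 10.

**(C1)** Both measures take values in $(0,1]$, and

$$
F_S=\max\Big\{1-\frac{D^-}m,\ \frac1{1+D^+/s}\Big\},\qquad
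F_B=\max\Big\{1-\frac{D^-}m,\ 1-\frac1s\cdot\frac{D^+}{1+D^+}\Big\}.
$$

**(C2)** Both measures satisfy (I).

**(C3)** If $m\le s$, then $F_B$ satisfies (SM).

**(C4)** Both measures satisfy (WM).

We use two textbook facts (Rockafellar, 1970, Sections 19 and 11). A finitely generated convex cone is closed. At each boundary point of a closed convex cone, some nonzero linear form vanishes and is nonnegative on the whole cone.

## 3. A common approach to SBM and BRWZ measures with AR

Call a pair of weights $(v,u)$ *valid* if $vx\ge uy$ for all $(x,y)\in T$. The AR enters the argument only through the next lemma.

**Lemma 1.**

(a) *Every boundary point $(x,y)$ of $T$ has a valid pair with $v>0$ and $vx=uy$.*

(b) *If, in addition, $y\ge0$ and $y\ne0$, then $u>0$ and $(x,y)$ is efficient.*

(c) *A valid pair with $v>0$ and $u>0$ exists.*

The proof is in Appendix A.1.

For $z=(x,y)\in T_+$, define the shortest single-coordinate steps to the boundary by

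$$
\begin{aligned}
\bar a(z)&:=\min_{i:\,x_i>0}\ \max\{\delta\ge0\mid(x-\delta x_ie_i,\,y)\in T\},\\
\bar b(z)&:=\min_{r:\,y_r>0}\ \max\{\delta\ge0\mid(x,\,y+\delta y_re_r)\in T\}.
\end{aligned}\tag{2}
$$

These two numbers constrain every target, however many coordinates it changes.

**Lemma 2.** *Let $z\in T_+$. Each maximum in (2) is attained at an efficient point. If $z$ is efficient, then $\bar a=\bar b=0$. Otherwise $\bar a,\bar b>0$, and every feasible pair satisfies*

$$
\frac a{\bar a}+\frac b{\bar b}\ge1. \tag{3}
$$

*In both cases, $D^-(z)=\bar a$ and $D^+(z)=\bar b$.*

The proof is in Appendix A.2.

To treat the measures together, let $(F,c)$ stand for either $(F_S,1)$ or $(F_B,s)$, and put

$$
\varphi(b):=1-\frac b{s+cb}\qquad(b\ge0).
$$

This function decreases strictly from $\varphi(0)=1$ toward the limit $1-1/c\ge 0$.

**Theorem 3.** *The following statements hold on $T_+$, and hence on $T_{++}$.*

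(a) *The measure $F$ satisfies (I), and*

$$
F(z)=\max\Big\{1-\frac{D^-(z)}m,\ \varphi\big(D^+(z)\big)\Big\}\in\Big(1-\frac1c,\ 1\Big]. \tag{4}
$$

(b) *If $z$ dominates $z'$ and $F(z')>1-1/m$, then $F(z)>F(z')$.*

(c) *If $m\le c$, then $F$ satisfies (SM), and therefore (WM).*

The proof is in Appendix A.3.

Setting $c=1$ and $c=s$ in part (a) gives (C1) and (C2). Part (c) gives (C3), and it gives (C4) for $F_S$ when $m=1$ and for $F_B$ when $m\le s$. By Lemma 2, either score is obtained from at most $m+s$ LPs, namely those in (2).

## 4. Failure of weak monotonicity

The remaining cases of (C4) are false for every data set and every AR that meet our assumptions.

**Theorem 4.** *If $m>c$, there are $z,z'\in T_{++}$ such that $z$ dominates $z'$ and $F(z)<F(z')$. Consequently, on either $T_+$ or $T_{++}$,*

$$
\begin{aligned}
F_S\text{ satisfies (WM)}&\iff F_S\text{ satisfies (SM)}\iff m=1,\\
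F_B\text{ satisfies (WM)}&\iff F_B\text{ satisfies (SM)}\iff m\le s.
\end{aligned}
$$

The proof is in Appendix B.

The original proof of (C4) cites Proposition 2 of Briec (1999) for the weak monotonicity of $D^-$. That property does not hold on the present set $T$. If a target has $i$th input $\xi<0$, then the relative reduction $1-\xi/x_i$ becomes smaller as $x_i$ grows.

Theorem 3 supplies a repair in all dimensions: the truncated measure $\max\{F,\,1-1/m\}$ satisfies (I) and (WM) on $T_+$. Truncation does not affect which points score $1$. A dominated point either receives the lowest possible value $1-1/m$ or is covered by Theorem 3(b).

## 5. Illustrative examples

First take $m=2$, $s=1$, the single observation $(1,1;2)$, the restriction $v_1=v_2$, and $Q=0$. Then (A1) and (A2) hold,

$$
T=\{(x_1,x_2;y)\mid x_1+x_2\ge\max\{y,0\}\},
$$

and the two measures coincide. Equations (2) and (4) give the following values.

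| Point | $D^-$ | $D^+$ | $F_S=F_B$ |
|---|---|---|---|
| $(2,2;1)$ | $3/2$ | $3$ | $1/4$ |
| $(4,2;1)$ | $5/4$ | $5$ | $3/8$ |

The second point uses more input for the same output but scores higher. Thus both measures violate (WM).

The failure also occurs for the data of Hori and Sekitani (2024), which are

$$
A=(4,3;2,3),\quad B=(6,20;1,1),\quad C=(8,1;6,2),\quad D=(8,1;6,1),\quad E=(2,4;1,4),
$$

with $P=Q=\begin{bmatrix}1&-2\\-1&1\end{bmatrix}$. The point

$$
w:=(6,-\tfrac32;1,1)=\tfrac3{10}C+\tfrac95(2,-1;0,0)+\tfrac25(0,0;-2,1)
$$

belongs to $T$. It is efficient, because the positive pair $v=u=(1,2)$ is valid by (5) below and gives equality at $w$. Hence the maximal step from $B$ in input 2 is $43/40$.

The set $T$ also contains

$$
w+\tfrac{43}2(-1,1;0,0)=(-\tfrac{31}2,20;1,1)\quad\text{and}\quad 4E+2(-1,1;0,0)=(6,18;4,16).
$$

So the maximal step from $B$ in input 1 is at least $43/12$, and $D^+(B)\ge3$. Formula (4) yields $F_S(B)=37/80$, which agrees with the value $0.463$ in their Table 2. However, $B$ dominates $B':=(6,40;1,1)$, and the same target $w$ gives

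$$
F_S(B')\ge1-\frac12\cdot\frac{83}{80}=\frac{77}{160}>\frac{74}{160}=F_S(B).
$$

## 6. Conclusion

The formulas for both measures follow from inequality (3), and their monotonicity follows from rescaling one coordinate. The same argument applies whether or not the data contain zeros. It proves (C1)–(C3) in full. Claim (C4) is false as stated, and Theorems 3 and 4 replace it with a necessary and sufficient condition on $m$ and $s$.

## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 3

### A.1. Proof of Lemma 1

The cone $T$ is generated by the vectors $(x_j,y_j)$, $(-Pe_k,0)$, $(0,Qe_l)$, $(e_i,0)$, and $(0,-e_r)$. It is therefore closed, and $(v,u)$ is valid exactly when

$$
vx_j\ge uy_j\ \ (j=1,\dots,n),\qquad vP\le0,\quad uQ\le0,\quad v\ge0,\quad u\ge0. \tag{5}
$$

At a boundary point $(x,y)$, take a valid pair $(v,u)\ne0$ with $vx=uy$. If $v=0$, then $u>0$ by (A2), contradicting $vx_j\ge uy_j$. So $v>0$ by (A1), which proves (a).

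Every $vx_j$ is now positive, so the positive pair $(v,\varepsilon\bar u)$ satisfies (5) for small $\varepsilon>0$. This proves (c), since $\partial^s(T)\ne\emptyset$ provides a boundary point.

If $y\ge0$ and $y\ne0$, then $uy=vx\ge\varepsilon\bar uy>0$. Hence $u\neq0$, and $u>0$ by (A2). Any point $(x',y')$ dominating $(x,y)$ then has $vx'<uy'$ and lies outside $T$. This proves (b). ∎

### A.2. Proof of Lemma 2

Each ray in (2) eventually violates the inequality given by the positive pair of Lemma 1(c). Since $T$ is closed and convex, the ray meets $T$ in a closed segment starting at $z$. The far end is a boundary point with nonnegative, nonzero output, so it is efficient by Lemma 1(b). If $z$ is efficient, all these segments have length zero and $D^-=D^+=0$. Otherwise none has length zero, so $\bar a,\bar b>0$.

In the latter case, fix a feasible pair. Lemma 1(a) and (b) give a valid $(v,u)>0$ with equality at its target. Put $\pi:=vx-uy$. The points $(x-\bar ax_ie_i,y)$ and $(x,y+\bar by_re_r)$ lie in $T$ for all $i$ and $r$, so

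$$
\bar a\,v_ix_i\le\pi,\qquad \bar b\,u_ry_r\le\pi .
$$

In particular, $\pi>0$. Equality at the target gives

$$
\pi=\sum_i\delta_i^-v_ix_i+\sum_r\delta_r^+u_ry_r\le\pi\Big(\frac a{\bar a}+\frac b{\bar b}\Big),
$$

which proves (3).

The ends of the shortest segments give feasible pairs with $(a,b)=(\bar a,0)$ and $(a,b)=(0,\bar b)$. By (3), these attain $D^-$ and $D^+$, respectively. ∎

### A.3. Proof of Theorem 3

(a) Write either objective in (1) as $(1-a/m)G$. Then $0<G\le\varphi(b)$, and $G=\varphi(b)$ when at most one output changes. For the SBM, $G=\varphi(b)$ always. For the BRWZ measure, both assertions follow from

$$
G=1-\frac1s\sum_r\frac{\delta_r^+}{1+\delta_r^+}\le1-\frac1s\sum_r\frac{\delta_r^+}{1+b}=\varphi(b).
$$

Thus $\rho:=\max\{1-\bar a/m,\ \varphi(\bar b)\}>0$ is attained by one of the single-coordinate targets of Lemma 2.

If $z$ is efficient, only the zero pair is feasible, and $F(z)=\rho=1$. Otherwise $\rho<1$. Take any feasible pair and set $t:=\min\{b/\bar b,\,1\}$. Then $b\ge t\bar b$, and $a\ge(1-t)\bar a$ by (3). The function $\psi:=1/\varphi$ is increasing and concave, since $\psi'(b)=s/(s+(c-1)b)^2$. Using $1\le\rho\psi(\bar b)$ and $1-\bar a/m\le\rho=\rho\psi(0)$, we obtain

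$$
1-\frac am\ \le\ t+(1-t)\Big(1-\frac{\bar a}m\Big)\ \le\ \rho\big[t\psi(\bar b)+(1-t)\psi(0)\big]\ \le\ \rho\,\psi(t\bar b)\ \le\ \rho\,\psi(b).
$$

Multiplying by $G$ gives $(1-a/m)G\le\rho\,\psi(b)G\le\rho$. Hence $F(z)=\rho$, which proves the formula and (I). The range in (4) follows from $1-1/c<\varphi(\bar b)\le\rho\le1$.

(b) By the proof of (a), $F(z')$ is attained at an efficient target $Sz'$, where the linear map $S$ multiplies one output by $1+\bar b(z')$ or one input by $1-\bar a(z')$. In the input case, $1-\bar a(z')/m=F(z')>1-1/m$ gives $\bar a(z')<1$. The multiplier is therefore positive in both cases, so $S$ preserves dominance.

It follows that $Sz$ dominates the efficient point $Sz'$, and so $Sz\notin T$. In particular $Sz\ne z$, so the scaled coordinate of $z$ is positive. The corresponding ray from $z$ therefore occurs in (2), and it leaves $T$ before reaching $Sz$. Hence $\bar b(z)<\bar b(z')$ in the output case, and $\bar a(z)<\bar a(z')$ in the input case. In either case, (4) gives $F(z)>F(z')$.

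(c) If $m\le c$, every score exceeds $1-1/c\ge1-1/m$, so (b) applies whenever $z$ dominates $z'$. ∎

## Appendix B. Proof of Theorem 4

Let $m>c$, so that $m\ge2$. Each point $(\mathbf 1-e_i,0)$ lies in $T$. By Lemma 1(a) it is an interior point, since $v(\mathbf 1-e_i)>0$ for every $v>0$. Choose $\eta>0$ such that

$$
(\mathbf 1-(1+\eta)e_i,\ \eta\mathbf 1)\in T\qquad(i=1,\dots,m).
$$

Raising inputs or lowering outputs keeps a point in $T$. For $0<\varepsilon<\eta$, the point $z:=(\mathbf 1,\varepsilon\mathbf 1)$ therefore lies in $T_{++}$ and satisfies

$$
\bar a(z)\ge1+\eta,\qquad \bar b(z)\ge\eta/\varepsilon-1 .
$$

Since $\varphi(b)\to1-1/c<1-1/m$ as $b\to\infty$, formula (4) lets us fix $\varepsilon$ so small that $F(z)<1-1/m$.

By Lemma 2, the point $(\mathbf 1-\tau e_1,\varepsilon\mathbf 1)$ is efficient for some $\tau\ge0$. For $K>0$, the point $z_K:=(\mathbf 1+Ke_1,\varepsilon\mathbf 1)\in T_{++}$ is dominated by $z$. It reaches this same efficient point with $\delta_1^-=(K+\tau)/(K+1)$. Hence

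$$
F(z_K)\ \ge\ 1-\frac1m\cdot\frac{K+\tau}{K+1}\ \longrightarrow\ 1-\frac1m\qquad(K\to\infty),
$$

and $z':=z_K$ satisfies $F(z')>F(z)$ for large $K$. The equivalences follow from this and Theorem 3(c). ∎
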